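# A Short Proof of Recursive Feasibility for Filter-based System Level Tube-MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter-based system level tube-MPC (SLTMPC) controls constrained linear systems with polytopic model uncertainty and additive disturbances. Sieber, Didier and Zeilinger equipped it with terminal constraints that make it recursively feasible. This paper gives a short proof of their theorem, for the same optimization problem and without additional assumptions. The nominal disturbances and the disturbance filter turn out to be slack variables. Once they are eliminated, the stage and terminal constraints express the same condition: in a tree of predicted states, every possible successor of a node is one of its children. Recursive feasibility then follows by passing to a subtree. For a polytopic terminal set and convex costs with the usual lower bound and terminal decrease, the same construction gives the input-to-state stability (ISS) Lyapunov inequalities with respect to the auxiliary disturbance. A scalar example shows that the physical disturbance cannot take its place in these inequalities.

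## 1 Introduction

A robust model predictive controller is useful in receding horizon only if its optimization problem remains feasible under every admissible uncertainty. The usual proof extends the previous solution by a terminal controller and discards its first step. How much work this takes depends on how the predictions are parameterized.

One family of methods describes the predictions geometrically. Min-max feedback MPC [5] optimizes over a tree of disturbance realizations, and its next candidate solution is an extended subtree. Tube methods [6,7] require each cross-section to contain the successors of the preceding one. A second family describes the predictions by matrices, through affine disturbance feedback [4] or the system level parameterization [3]. For additive disturbances, the candidate is obtained by fixing the first disturbance at its realized value [4,8,10].

Filter-based SLTMPC, due to Chen et al. [2], belongs to the second family. It covers model uncertainty and additive disturbances by a filtered auxiliary disturbance, and optimizes the filter online. Sieber, Didier and Zeilinger [1] introduced terminal constraints for this method and proved recursive feasibility [1, Theorem 3]. Their proof lists ten formulas for a candidate solution and checks eleven groups of constraints, often with separate cases at the ends of the horizon. We know of no other proof of this theorem. The later result [9] concerns a different formulation, for nonlinear systems.

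*Contributions:* (i) We show that the optimization problem of [1] is exactly a problem over affine disturbance trees. A single computation eliminates all filter variables and treats the stage and terminal constraints together. (ii) We deduce [1, Theorem 3] in a few lines, using no external result. (iii) Under Assumption 1 below, we obtain the ISS-Lyapunov inequalities of [1] for the auxiliary disturbance from convexity. The subtree argument is classical [4,5], and the candidate it produces is the one in [1]. Our addition is the equivalence in (i), which makes the constraint-by-constraint verification unnecessary.

Section 2 states the problem and Section 3 converts it to tree form. Section 4 proves the guarantees, Section 5 gives the example, and Section 6 concludes. Numbers quoted from [1] refer to its extended version.

## 2 Preliminaries

### 2.1 Notation & Definitions

The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, so $a\in\mathcal A\ominus\mathcal B$ means $a+b\in\mathcal A$ for all $b\in\mathcal B$. Polytopes are convex and compact. Elements of the Cartesian power $\bar{\mathcal W}^i$ are stacked vectors $\omega=(\omega_0,\dots,\omega_{i-1})$. For a block row $M=[M_0\ \cdots\ M_{i-1}]$ we therefore have $M\bar{\mathcal W}^i=\bigoplus_{j<i}M_j\bar{\mathcal W}$. When $i=0$, the only $\omega$ is the empty tuple and $M\omega=0$.

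### 2.2 Problem Formulation

The system is

$$x(k+1)=(A+\Delta_A)x(k)+(B+\Delta_B)u(k)+w(k),\tag{1}$$

where $w(k)$ lies in a polytope $\mathcal W\subset\mathbb R^n$ and $(\Delta_A,\Delta_B)\in\mathcal D=\mathrm{co}\{(\Delta_A^d,\Delta_B^d)\mid d=1,\dots,n_D\}$. Its set of possible successors is

$$\mathcal R(x,u)=\{(A+\Delta_A)x+(B+\Delta_B)u+w\mid(\Delta_A,\Delta_B)\in\mathcal D,\ w\in\mathcal W\}.$$

The constraint sets $\mathcal X\subset\mathbb R^n$, $\mathcal U\subset\mathbb R^m$ and the auxiliary disturbance set $\bar{\mathcal W}\subset\mathbb R^n$ are polytopes with the origin in their interior. We fix a horizon $N\ge1$, a gain $K$ and a set $\mathcal Z_f\subset\mathbb R^n$, and put $A_K=A+BK$. In [1], $\mathcal Z_f$ is robustly invariant for $x^+=A_Kx+\bar w$, but we will not need this.

We state problem (32) of [1] with the blocks of each row concatenated:

$$\Phi^e_i=[\Phi^e_{i,0}\cdots\Phi^e_{i,i-1}],\qquad \Phi^\nu_i=[\Phi^\nu_{i,0}\cdots\Phi^\nu_{i,i-1}],$$
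$$S_i=[\Sigma_{i+1,0}\cdots\Sigma_{i+1,i-1}],\qquad \Xi=[\Xi_0\cdots\Xi_{N-1}].$$

The diagonal filter blocks are $\Sigma_{i+1,i}=\sigma_{i+1}I$. At state $x$, the problem is

$$\min\ l_f(z_N)+\sum_{i=0}^{N-1}l(z_i,v_i)\quad\text{s.t.}\quad z_0=x,\ (3),\ (4).\tag{2}$$

Its variables are the vectors $z_i,v_i,p_i$, the matrices $\Phi^e_i,\Phi^\nu_i,S_i,\Xi,\Gamma$, and the scalars $\sigma_i,\alpha\ge0$. The stage constraints, for $i=0,\dots,N-1$ and all $d$, are

$$z_{i+1}=Az_i+Bv_i+p_i,\tag{3a}$$
$$\Phi^e_{i+1}=[\,A\Phi^e_i+B\Phi^\nu_i+S_i\quad\ \sigma_{i+1}I\,],\tag{3b}$$
$$z_i\in\mathcal X\ominus\Phi^e_i\bar{\mathcal W}^i,\qquad v_i\in\mathcal U\ominus\Phi^\nu_i\bar{\mathcal W}^i,\tag{3c}$$
$$\{\Delta_A^dz_i+\Delta_B^dv_i-p_i\}\oplus(\Delta_A^d\Phi^e_i+\Delta_B^d\Phi^\nu_i-S_i)\bar{\mathcal W}^i\oplus\mathcal W\subseteq\sigma_{i+1}\bar{\mathcal W}.\tag{3d}$$

The terminal constraints, for all $d$, are

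$$z_N\in\alpha\mathcal Z_f,\qquad \alpha A_K\mathcal Z_f\subseteq\alpha\mathcal Z_f\ominus\Gamma\bar{\mathcal W},\tag{4a}$$
$$[\,\Gamma\quad\Phi^e_N\,]=[\,A\Phi^e_N+B\Phi^\nu_N+\Xi\quad\ \sigma_NI\,],\tag{4b}$$
$$\alpha\mathcal Z_f\subseteq\mathcal X\ominus\Phi^e_N\bar{\mathcal W}^N,\qquad\alpha K\mathcal Z_f\subseteq\mathcal U\ominus\Phi^\nu_N\bar{\mathcal W}^N,\tag{4c}$$
$$\alpha(\Delta_A^d+\Delta_B^dK)\mathcal Z_f\oplus(\Delta_A^d\Phi^e_N+\Delta_B^d\Phi^\nu_N-\Xi)\bar{\mathcal W}^N\oplus\mathcal W\subseteq\sigma_N\bar{\mathcal W}.\tag{4d}$$

In the numbering of [1], (3a)–(3d) are (32c), (32d), (32f)–(32g) and (32k), while (4a), (4c) and (4d) together are (32h)–(32j) and (32l). Both sides of (4b) have $N+1$ blocks. The first block is the definition of $\Gamma$ in [1], the next $N-1$ are (32e), and the last is already contained in (3b).

The controller applies the first input $\kappa(x)=v_0^*$ of a minimizer. We write $\mathcal X_{\rm feas}$ for the set of states at which (2) is feasible.

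## 3 Filter-based SLTMPC as a Disturbance Tree

We regard $\omega\in\bar{\mathcal W}^i$ as a node at depth $i$, with children $(\omega,\bar w)$ for $\bar w\in\bar{\mathcal W}$. Affine maps assign a state and an input to each node.

**Definition 1 (Step).** Let $f,g$ be affine maps on $(\mathbb R^n)^i$ and $h$ an affine map on $(\mathbb R^n)^{i+1}$. We write $(f,g)\to h$ if the last block of the linear part of $h$ is $\sigma I$ for some $\sigma\ge0$, and

$$f(\omega)\in\mathcal X,\quad g(\omega)\in\mathcal U,\quad\mathcal R\big(f(\omega),g(\omega)\big)\subseteq h(\omega,\bar{\mathcal W})\qquad\forall\omega\in\bar{\mathcal W}^i.\tag{5}$$

Fixing the first argument only narrows the quantifier in (5). Hence, for $i\ge1$ and $\bar w\in\bar{\mathcal W}$,

$$(f,g)\to h\quad\Longrightarrow\quad\big(f(\bar w,\cdot),\,g(\bar w,\cdot)\big)\to h(\bar w,\cdot).\tag{6}$$

Given *terminal data* $(\alpha,\Gamma,E,G)$ with $\alpha\ge0$, and a point $\zeta\in\mathbb R^n$, define for $\omega\in(\mathbb R^n)^N$ and $\bar w\in\mathbb R^n$

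$$a_\zeta(\omega)=\zeta+E\omega,\qquad b_\zeta(\omega)=K\zeta+G\omega,\qquad a^+_\zeta(\bar w,\omega)=a_{A_K\zeta+\Gamma\bar w}(\omega).$$

These maps act as a shift register, in which the oldest disturbance moves into $\zeta$. The same mechanism underlies [1, Lemma 2].

**Definition 2 (Tree).** A *tree from $x$* consists of terminal data and affine maps $x_0,\dots,x_N$ and $u_0,\dots,u_{N-1}$, with $x_i,u_i$ defined on $(\mathbb R^n)^i$, such that

- **(T1)** $x_0=x$, and $(x_i,u_i)\to x_{i+1}$ for $i=0,\dots,N-1$;
- **(T2)** $x_N=a_\zeta$ for some $\zeta\in\alpha\mathcal Z_f$;
- **(T3)** every $\zeta\in\alpha\mathcal Z_f$ satisfies $\{A_K\zeta\}\oplus\Gamma\bar{\mathcal W}\subseteq\alpha\mathcal Z_f$ and $(a_\zeta,b_\zeta)\to a^+_\zeta$.

**Lemma 1.** *The feasible points of (2) at $x$ correspond to the trees from $x$ through*

$$x_i(\omega)=z_i+\Phi^e_i\omega,\qquad u_i(\omega)=v_i+\Phi^\nu_i\omega,\qquad E=\Phi^e_N,\qquad G=\Phi^\nu_N.$$

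**PROOF.** Fix a stage $i$. Equations (3a) and (3b) are the constant and linear parts of the identity

$$x_{i+1}(\omega,\bar w)=Ax_i(\omega)+Bu_i(\omega)+p_i+S_i\omega+\sigma_{i+1}\bar w.\tag{7}$$

The term $p_i+S_i\omega$ is an arbitrary affine function of $\omega$. So (7) can be solved for $(p_i,S_i,\sigma_{i+1})$, uniquely, exactly when the last block of $x_{i+1}$ has the form required in Definition 1.

Constraint (3c) says that $x_i(\omega)\in\mathcal X$ and $u_i(\omega)\in\mathcal U$ for all $\omega\in\bar{\mathcal W}^i$. Constraint (3d) says that, for all such $\omega$, all $w\in\mathcal W$ and all $d$,

$$\Delta_A^dx_i(\omega)+\Delta_B^du_i(\omega)+w-p_i-S_i\omega\in\sigma_{i+1}\bar{\mathcal W}.$$

Add $Ax_i(\omega)+Bu_i(\omega)+p_i+S_i\omega$ to both sides. By (7), this gives

$$(A+\Delta_A^d)x_i(\omega)+(B+\Delta_B^d)u_i(\omega)+w\in x_{i+1}(\omega,\bar{\mathcal W}).$$

The set on the right is convex, so we may equivalently replace the vertices by all of $\mathcal D$. Thus (3) can be satisfied by a choice of $(p_i,S_i,\sigma_{i+1})$ if and only if $(x_i,u_i)\to x_{i+1}$. Together with $z_0=x$, this is (T1).

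Now write out (3) for the triple $(a_\zeta,b_\zeta,a_\zeta^+)$ in place of $(x_i,u_i,x_{i+1})$, with $(0,\Xi,\sigma_N)$ in place of $(p_i,S_i,\sigma_{i+1})$. Equation (3a) reads $A_K\zeta=A\zeta+BK\zeta$, which always holds. Equation (3b) is (4b), which determines $\Xi$ independently of $\zeta$. Conditions (3c) and (3d), imposed for all $\zeta\in\alpha\mathcal Z_f$, are (4c) and (4d). By the preceding computation, (4b)–(4d) therefore amount to $(a_\zeta,b_\zeta)\to a_\zeta^+$ for all these $\zeta$. Finally, (4a) is (T2) together with the inclusion in (T3). $\square$

## 4 Theoretical Guarantees

### 4.1 Recursive Feasibility

The following is [1, Theorem 3], stated for arbitrary feasible points rather than only for minimizers.

**Theorem 2.** *Let $v_0$ be the first input of a feasible point of (2) at $x$. Then $x\in\mathcal X$, $v_0\in\mathcal U$, and (2) is feasible at every $x^+\in\mathcal R(x,v_0)$. In particular, $\mathcal X_{\rm feas}$ is robustly positively invariant for (1) under $\kappa$.*

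**PROOF.** Take the tree given by Lemma 1. It has $x_N=a_{z_N}$ with $z_N\in\alpha\mathcal Z_f$. Extend it by $u_N=b_{z_N}$ and $x_{N+1}=a^+_{z_N}$. By (T1) and (T3),

$$(x_i,u_i)\to x_{i+1}\qquad\text{for }i=0,\dots,N.$$

The case $i=0$ gives $x\in\mathcal X$, $v_0\in\mathcal U$, and $x^+=x_1(\bar w)$ for some $\bar w\in\bar{\mathcal W}$. Keep the terminal data and pass to the subtree at $\bar w$:

$$\hat x_i=x_{i+1}(\bar w,\cdot)\quad(0\le i\le N),\qquad\hat u_i=u_{i+1}(\bar w,\cdot)\quad(0\le i<N).\tag{8}$$

Then $\hat x_0=x^+$, and (T1) follows from (6). We have $\hat x_N=a_{A_Kz_N+\Gamma\bar w}$, so (T2) follows from the inclusion in (T3). Condition (T3) involves only the terminal data and is unchanged. Hence (8) is a tree from $x^+$, and (2) is feasible at $x^+$ by Lemma 1. $\square$

**Remark 1.** The form $\sigma I$ of the last block played no role. Both proofs hold verbatim if this block ranges over any fixed set of matrices, which covers the diagonal scalings of [1, Remarks 2 and 3]. We also never divide by $\sigma_1$, as is done in [1, (34)], so $\sigma_1=0$ is allowed.

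### 4.2 Stability

The subtree (8) also gives the inequalities on which the stability theorem of [1] rests. Nothing in this subsection is needed for Theorem 2. We use the cost conditions of [1, Assumption 1] in the following form, with a polytopic $\mathcal Z_f$ as in the implementation in [1].

**Assumption 1.** The set $\mathcal Z_f$ is a polytope. The costs $l$ and $l_f$ are real-valued and convex, with $l(0,0)=l_f(0)=0$ and $l_f\ge0$. There is a $\mathcal K$-function $\gamma$ with $l(x,u)\ge\gamma(\|x\|)$ on $\mathcal X\times\mathcal U$. For every $\alpha$ occurring in a feasible point,

$$l_f(A_K\zeta)-l_f(\zeta)\le-l(\zeta,K\zeta)\qquad\forall\zeta\in\alpha\mathcal Z_f.\tag{9}$$

**Theorem 3.** *Let Assumption 1 hold and let $V$ be the optimal value of (2). There is $c>0$ such that, for all $x\in\mathcal X_{\rm feas}$ and $\bar w\in\bar{\mathcal W}$,*

$$\gamma(\|x\|)\le V(x)\le c\|x\|,\qquad V(x^+)-V(x)\le-\gamma(\|x\|)+c\|\bar w\|,\tag{10}$$

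*where $x^+=z_1^*+\sigma_1^*\bar w$ is formed from a minimizer at $x$. Every closed-loop successor of $x$ has this form.*

**PROOF.** The last claim was shown in the proof of Theorem 2. For (10), we use the following fact twice. If $\mathcal P\ni0$ is a polytope and $\varphi:\mathcal P\to[0,C]$ is convex, then

$$\varphi(y)\le\varphi(0)+C\|y\|/r\qquad\forall y\in\mathcal P,\tag{11}$$

with $r>0$ depending only on $\mathcal P$. Indeed, choose $r$ so that each defining inequality of $\mathcal P$ that is strict at $0$ holds on the closed ball of radius $r$. The other inequalities are homogeneous. For $0<\|y\|<r$ we thus have $ry/\|y\|\in\mathcal P$, and convexity gives (11). The remaining cases are trivial.

Every inclusion in (3) and (4) can be tested at the vertices of $\mathcal W$, $\bar{\mathcal W}$ and $\mathcal Z_f$. The constraints are therefore finitely many linear conditions on $x$ and the decision variables. Since $0\in\bar{\mathcal W}$, they force $z_i\in\mathcal X$ and $v_i\in\mathcal U$. It follows that the minimum is attained, $\mathcal X_{\rm feas}$ is a polytope, and $V$ is convex. Moreover, all feasible costs lie in a fixed interval $[0,C]$, and $V(x)\ge\gamma(\|x\|)$.

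For the upper bound, take the terminal data of any tree. The set $\alpha\mathcal Z_f$ is closed and $A_K$-invariant, and on it (9) gives $\sum_k\gamma(\|A_K^k\zeta\|)\le l_f(\zeta)$. Hence $A_K^k\zeta\to0$ and $0\in\alpha\mathcal Z_f$. Let $x_i$ and $u_i$ be $a_0$ and $b_0$ with their first $N-i$ arguments set to zero. By (T3) and repeated use of (6), these maps form a tree from $0$, and its cost is zero. So $V(0)=0$, and we apply (11) to $V$ on $\mathcal X_{\rm feas}$.

For the decrease, let $J(\bar w)$ be the cost of the subtree (8) of an optimal tree. This is a tree from $x_1(\bar w)$ for every $\bar w\in\bar{\mathcal W}$. Its nominal states and inputs are affine in $\bar w$, so $J:\bar{\mathcal W}\to[0,C]$ is convex. By (9),

$$J(0)=V(x)-l(x,v_0^*)+l(z_N^*,Kz_N^*)+l_f(A_Kz_N^*)-l_f(z_N^*)\le V(x)-\gamma(\|x\|).$$

Since $V(x^+)\le J(\bar w)$, applying (11) to $J$ on $\bar{\mathcal W}$ completes the proof. $\square$

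## 5 Numerical Example

The inequalities (10) are those of [1, Definition 3], and their input is the auxiliary disturbance $\bar w$. The statement of [1, Theorem 4] mentions instead the combined disturbance $\eta=\Delta_Ax+\Delta_Bu+w$. The following example shows that it cannot be read as an ISS estimate with input $\eta$ or $w$.

Let $n=m=N=1$, $A=2$, $B=1$, $K=-2$ and $\mathcal D=\{(0,0)\}$. Take

$$\mathcal W=\bar{\mathcal W}=\mathcal Z_f=[-1,1],\qquad\mathcal X=[-10,10],\qquad\mathcal U=[-20,20],$$

with $l=x^2+u^2$ and $l_f=5x^2$. Assumption 1 holds, as do the assumptions of [1]. For $|x|\le\frac12$, set

$$u_0=0,\qquad x_1(\bar w)=2\bar w,\qquad(\alpha,\Gamma,E,G)=(1,0,2,-4).$$

Condition (T1) holds because $\mathcal R(x,0)=[2x-1,2x+1]\subseteq[-2,2]$, and (T2) holds with $\zeta=0$. For (T3), note that $A_K=\Gamma=0$, $|a_\zeta|\le3$, $|b_\zeta|\le6$, and $\mathcal R(a_\zeta,b_\zeta)=[-1,1]\subseteq[-2,2]$.

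This tree has cost $x^2$, while every feasible point costs at least $x^2+v_0^2$. Hence $\kappa(x)=0$ for $|x|\le\frac12$. With $w\equiv0$, and thus $\eta\equiv0$, the closed loop near the origin is $x^+=2x$, which is unstable. The optimizer steers the nominal state to zero with the cost-free variable $p_0=-2x$, and $\bar w$ absorbs the resulting mismatch. This is consistent with Theorems 2 and 3.

## 6 Conclusions

After its slack variables are eliminated, the filter-based SLTMPC problem of [1] asks for an affine tree whose children cover all successors and whose last level can be continued. Recursive feasibility follows because a subtree of the continued tree has the same properties. Under Assumption 1, convexity adds the ISS-Lyapunov inequalities with respect to the auxiliary disturbance. We have not treated the asynchronous scheme of [1].
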